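# The Cost of Limiting the Rounds of Receiver Cooperation in Three-User Interference Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Tse showed that two rounds of receiver cooperation achieve the capacity region of the two-user Gaussian interference channel to within two bits. We show that with three users no fixed number of rounds guarantees a constant gap. For an explicit channel with power $P\ge1$ and six cooperative links of capacity $\frac12\log P$, the best $r$-round strategy falls short of the sum capacity by between $\frac{\log P}{2r}-49$ and $\frac{10\log P}{r}+50$ bits. On this channel, order $\log P$ rounds are therefore necessary and sufficient for a constant gap.

For almost every three-user channel, we find the exact sum degrees of freedom with $r$ rounds when the links are cyclically symmetric, or when only their total capacity is limited. In the latter case, two cooperation bits buy one data bit until each user has $\frac{2r+1}{2r+2}$ degrees of freedom. The price then jumps to $\frac{6r}{2r-1}$ bits until saturation. For almost every channel and arbitrary links, full degrees of freedom are achievable if and only if each receiver, taken alone, could route one degree of freedom to each other receiver within $r$ rounds. The outer bounds hold for all codes and protocols whose message sizes are fixed in advance.

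## I. Introduction

The capacity region of the two-user Gaussian interference channel is known to within one bit [2]. Wang and Tse [1] joined the two receivers by rate-limited links and determined the resulting region to within two bits. Their receivers hold a very short conversation: one describes its signal, and the other decodes and replies. Two rounds also give a constant gap when the nodes have several antennas [3].

The length of the conversation matters because each round adds a block of delay. For this reason [1, Sec. VI] identifies cases in which the second round can be dropped. With more users, two rounds still emulate full cooperation if the links are large, since one receiver can collect all signals and return the decoded messages. When the links are limited, does a bounded number of rounds remain approximately optimal? If not, how many cooperation bits is a round worth?

We answer these questions for three users whose receivers are all directly linked. The closest work is by Ntranos, Maddah-Ali and Caire [4], who found the three-user trade-off between degrees of freedom and total link capacity with unlimited rounds. Their *cooperation alignment* scheme approaches the optimum as its number of rounds grows, and their converse does not depend on that number. Kananian, Maddah-Ali and Khalaj [5] characterized the trade-off for an even number of users, where two-round centralized processing is optimal at full degrees of freedom. Wigger, Timo and Shamai [6] quantified the effect of rounds in Wyner's linear network. Only neighbors confer in that model, so limiting the rounds limits how far information travels. Here every receiver is one hop from every other. The value of rounds has also been studied in distributed function computation, for example in [7].

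We first construct a channel, with all gains equal to 1 or 2, on which the loss from using $r$ rounds is of order $(\log P)/r$, up to an additive constant, when each link has capacity $\frac12\log P$. The strategy passes the digits of lattice codewords around the three receivers, in base 2 in one direction and in base 3 in the other. The converse is a cut-set bound in which the cut moves during the conference.

The same converse is tight in degrees of freedom. If the total link capacity is $\beta\log P$, then for almost every channel the sum degrees of freedom with $r$ rounds are
$$
\min\Big\{\frac{3+\beta}{2},\ \ 2+\frac{2r-1}{6r}\,\beta,\ \ 3\Big\}.
$$
The first and last terms are the trade-off of [4]. The middle term is a third region, lying between the linear and saturation regions of [1], whose slope is set by the number of rounds. For arbitrary link capacities we determine when saturation is reached, again for almost every channel. We do not determine the degrees of freedom below saturation for arbitrary links.

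Section II states the model, and Section III explains the ideas on the example. Section IV gives the strategy for that example, and Section V proves the outer bounds and compares the two. Section VI treats generic channels.

## II. Problem Formulation

### A. Channel Model

There are $K$ users, with $K=3$ except in Lemma 5.1 and Corollary 6.5. Receiver $j$ observes
$$
y_j=\sum_k h_{jk}x_k+z_j ,
$$
where the noises are independent $\mathcal{CN}(0,1)$ and i.i.d. over time. The matrix $H=(h_{jk})$ is fixed and known to all nodes. Transmitter $k$ encodes a uniform message $m_k$ of rate $R_k$, intended for receiver $k$, into $N$ symbols of average power at most $P$, where $P\ge 1$. The messages are independent. A noiseless link of capacity $\mathsf C_{ij}$ runs from receiver $i$ to receiver $j$.

### B. Strategies, Rates, and Sum Capacity

**Definition 2.1 ($r$-round strategy).** A *schedule* is an array of numbers $\mathsf C^t_{ij}\ge0$, $1\le t\le r$, with $\sum_t\mathsf C^t_{ij}\le\mathsf C_{ij}$. After the block is received, all links are used simultaneously in each of $r$ rounds. In round $t$, receiver $i$ sends receiver $j$ one of at most $2^{N\mathsf C^t_{ij}}$ values. This value is any function of $y_i^N$ and of what $i$ received in earlier rounds. After round $r$, each receiver estimates its own message.

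Rates are achievable if the average error probability can be made to vanish as $N\to\infty$. Let $C_{\rm sum}(r)$ be the supremum of the achievable sum rates over all $r$-round schedules. The strategies of [1] have $r\le2$.

Let $C_{\rm sum}$ be the sum capacity when the receivers may confer causally throughout the block, as in [1]. An $r$-round strategy can be pipelined in that model, by sending the round-$t$ messages for one block $t$ blocks later. Hence
$$
C_{\rm sum}(r)\le C_{\rm sum}\le\log\det(I+PHH^*). \tag{1}
$$

### C. Notations

- Logarithms are to base 2. For $K=3$, user indices are taken modulo 3.
- The links $j\to j+1$ are *forward*, and the links $j+1\to j$ are *backward*.
- $H[S,E]$ is the submatrix with rows $S$ and columns $E$. We call $H$ *nondegenerate* if all its square submatrices are invertible.
- "Almost every $H$" refers to Lebesgue measure on $\mathbb C^{3\times3}$. The exceptional set will not depend on $r$ or on the links.

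## III. Motivation of Strategies

Our example is the nondegenerate channel
$$
H_0=\begin{pmatrix}2&1&2\\2&2&1\\1&2&2\end{pmatrix}.
$$

### A. Passing Digits

Ignore the noise and let the inputs be $a$-bit integers. Receiver $j$ sees $v_j=2x_j+x_{j+1}+2x_{j+2}$. Centralized processing takes two rounds and costs about $4a$ cooperation bits. To do better, use the identity
$$
q_j:=v_j+2x_j=2v_{j+1}-3x_{j+1}. \tag{2}
$$
A receiver that knows the lowest $t$ bits of $x_j$ knows the lowest $t+1$ bits of $q_j$. One new bit of $q_j$ then gives receiver $j+1$ one new bit of $x_{j+1}$. Every cooperation bit is useful, and the total cost is $3a$ bits. The protocol, however, takes $a$ rounds.

### B. Why the Conversation Cannot Be Shortened for Free

Let $i,j,k$ be the three receivers, and suppose a genie hands $y_j$ to receiver $i$. Once $i$ decodes $x_i$, it can solve for all three inputs. So at full rate it must still obtain one signal's worth of information from $k$, either directly or through $j$.

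Fix a round $t$. Through round $t$, receiver $i$ can reproduce everything that $j$ tells it, provided it knows what $k$ told $j$ *before* round $t$. Afterwards we simply charge for what $j$ sends to $i$. Round $t$ is charged on neither hop of the route $k\to j\to i$. Since $t$ is arbitrary, a fraction $1/r$ of this route is wasted.

## IV. A Multi-Round Strategy

In this section $H=H_0$. Fix integers $n\ge1$ and $a,b\ge0$, and put $M=2^a3^b$ and $G=16M$.

### A. Transmission Scheme

Identify $\mathbb C^N$ with $\mathbb R^{2N}$. Let $\Lambda$ be a lattice with minimum distance at least $\frac83\sqrt N$ and covering radius at most $4\sqrt N$. Each message consists of $n$ cosets of $M\Lambda$ in $\Lambda$. Transmitter $j$ chooses shortest representatives $x_j^{(0)},\dots,x_j^{(n-1)}$ of these cosets and sends $\sum_\ell G^\ell x_j^{(\ell)}$.

As in compute-and-forward [8], receiver $j$ first removes the noise. It then separates the $n$ combinations
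$$
v_j^{(\ell)}=2x_j^{(\ell)}+x_{j+1}^{(\ell)}+2x_{j+2}^{(\ell)} .
$$

### B. Cooperative Protocol

The $n$ layers are processed in parallel, so we drop $\ell$. Lattice points are written as integer vectors in a basis of $\Lambda$, and digits are taken coordinatewise.

*Forward links.* Suppose that after $t<a$ rounds every receiver $j$ knows $x_j \bmod 2^t$. This is trivially true for $t=0$. By (2), receiver $j$ knows $q_j\bmod 2^{t+1}$ and receiver $j+1$ knows $q_j\bmod 2^t$. Receiver $j$ sends the missing binary digit. Since 3 is odd, receiver $j+1$ obtains $x_{j+1}\bmod 2^{t+1}$.

*Backward links.* Suppose that after $t<b$ rounds every receiver $j$ knows $x_j\bmod 3^t$. By (2), receiver $j+1$ knows $q_j\bmod 3^{t+1}$ and receiver $j$ knows $q_j\bmod 3^t$. Receiver $j+1$ sends the missing ternary digit. Since 2 is invertible modulo 3, receiver $j$ obtains $x_j\bmod 3^{t+1}$.

The two procedures run simultaneously. By the Chinese remainder theorem, receiver $j$ ends with $x_j\bmod M$, which identifies its coset.

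### C. Achievable Rates

**Theorem 4.1.** Let $H=H_0$, $G^{2n}\le P$ and $\max(a,b)\le r$. Suppose each forward link has capacity at least $2na$ and each backward link has capacity at least $2nb\log3$. Then every user achieves the rate $2n\log M$ in $r$ rounds.

*Proof.* Each layer has $M^{2N}$ cosets, and each round sends $2N$ digits per layer on a link. This gives the stated rate and link loads. Appendix A shows that $\Lambda$ exists, that the power constraint holds, and that the $v_j^{(\ell)}$ are recovered reliably. ∎

**Remark 4.2 (Relation to cooperation alignment).** Passing on a partly decoded signal in a form that matches the next receiver's interference is the idea of [4]. Working upward from the lowest digit makes all carries known. No rate is then lost per round, which is what permits a constant gap.

## V. Characterization of the Loss from Limited Rounds

### A. Outer Bounds

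The following bound applies a cut to the time-expanded conference network, a device from the theory of flows over time [9].

**Lemma 5.1.** Let $S_0\supseteq S_1\supseteq\dots\supseteq S_r$ be sets of users. Let $E$ be disjoint from $S_r$, with $H[S_0,E]$ square and invertible. Put $B=H[S_0^c,E]\,H[S_0,E]^{-1}$. All rates achievable with an $r$-round schedule satisfy
$$
\sum_{\ell\in S_r\cup E}R_\ell\le\sum_{j\in S_0}\log\Big(1+P\sum_k|h_{jk}|^2\Big)+\log\det(I+BB^*)+\sum_{t=1}^r\ \sum_{i\notin S_{t-1},\,j\in S_t}\mathsf C^t_{ij}.
$$

*Proof.* The signals of $S_0$ and the messages in the last sum determine the decisions of $S_r$. These decisions and signals in turn determine the remaining signals, up to noise, once the messages outside $S_r\cup E$ are given. Details are in Appendix B. ∎

For $\{i,j,k\}=\{1,2,3\}$ define
$$
\Phi_{ki}=\sum_{s}\mathsf C^s_{ki}+\min_{1\le t\le r}\Big(\sum_{s<t}\mathsf C^s_{kj}+\sum_{s>t}\mathsf C^s_{ji}\Big). \tag{3}
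$$
By the max-flow min-cut theorem, this is the rate at which $k$ could route data to $i$ if it had the whole schedule to itself.

**Corollary 5.2.** Let $H$ be nondegenerate and $R=R_1+R_2+R_3$. Let $\mathsf C_+$ and $\mathsf C_-$ be the average capacities of the forward and backward links. There is a constant $\gamma$, depending only on $H$, such that every $r$-round strategy satisfies
$$
R\le2\log P+\Phi_{ki}+\gamma\quad\text{for all }k\ne i, \tag{4}
$$
$$
R\le2\log P+\mathsf C_++\mathsf C_--\frac1r\max(\mathsf C_+,\mathsf C_-)+\gamma, \tag{5}
$$
$$
R\le\frac32\big(\log P+\mathsf C_++\mathsf C_-\big)+\gamma. \tag{6}
$$
For $H_0$, (4) and (5) hold with $\gamma=9$.

*Proof.* For (4), take $S_s=\{i,j\}$ for $s<t$, $S_s=\{i\}$ for $s\ge t$, and $E=\{j,k\}$.

For (5), set $j=k+1$ and $i=k+2$, and average the $3r$ bounds indexed by $(k,t)$. The round-$s$ message of a forward link is counted $(r-s)+(s-1)=r-1$ times. Each backward message is counted $r$ times. Thus
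$$
R\le2\log P+(1-1/r)\mathsf C_++\mathsf C_-+\gamma .
$$
The opposite orientation exchanges $\mathsf C_+$ and $\mathsf C_-$.

For (6), which is the bound of [4], take $S_s=\{i\}$ for all $s$ and $E=\{i+1\}$, and sum over $i$.

For $H_0$, each row has squared norm 9. In the proof of (4), the entries of $B$ are $\{\frac23,\frac23\}$ or $\{-1,\frac32\}$, according to the orientation. Finally,
$$
2\log(1+9P)+\log\tfrac{17}4\le2\log P+\log425<2\log P+9. \qquad∎
$$

### B. Constant Gap Requires Order $\log P$ Rounds

**Theorem 5.3.** Let $H=H_0$, and let all six links have capacity $\frac12\log P$. For all $P\ge1$ and $r\ge1$,
$$
3\log P-40\le C_{\rm sum}\le3\log P+10
$$
and
$$
\frac{\log P}{2r}-49\ \le\ C_{\rm sum}-C_{\rm sum}(r)\ \le\ \frac{10\log P}{r}+50 .
$$
In particular, a gap of at most $g$ bits requires $r\ge\frac{\log P}{2(g+49)}$, and $r\ge\frac14\log P$ rounds give a gap of at most 50 bits.

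*Proof.* Write $\sigma=\log P$. By (1) and Hadamard's inequality, $C_{\rm sum}\le3\log(1+9P)\le3\sigma+10$. By (5),
$$
C_{\rm sum}(r)\le3\sigma-\frac{\sigma}{2r}+9 .
$$

Let $n=\max(1,\lceil\sigma/(4r)\rceil)$. We claim that $C_{\rm sum}(r)\ge3\sigma-40n$. Put $\nu=\frac{\sigma}{4n}-2$. If $\nu<0$, the claim is trivial. Otherwise choose $a=\lfloor\nu\rfloor$ and $b=\lfloor\nu/\log3\rfloor$. Then:

- $b\le a\le r$;
- both link loads are at most $2n\nu\le\sigma/2$;
- $2n\log G\le2n(4+2\nu)=\sigma$.

By Theorem 4.1, each user achieves at least $2n(2\nu-\log6)=\sigma-(8+2\log6)n$. Since $3(8+2\log6)<40$, the claim follows.

For $r\ge\sigma/4$ we have $n=1$, so $C_{\rm sum}\ge C_{\rm sum}(r)\ge3\sigma-40$. In general $n\le1+\sigma/(4r)$. Combining these estimates proves the theorem. ∎

In particular, every two-round strategy loses at least $\frac14\log P-49$ bits on this channel, whatever its codebooks and relay functions.

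## VI. Degrees of Freedom Characterization

We now let the capacities scale as $\mathsf C_{ij}=\kappa_{ij}\log P$, and schedules as $\mathsf C^t_{ij}=\kappa^t_{ij}\log P$. The number of degrees of freedom per user is the lower limit, as $P\to\infty$, of the optimal sum rate divided by $3\log P$. It is at most 1. All the schemes below give equal rates to the three users.

### A. A Layered Model

We first reduce a generic channel to a noiseless one. Let
$$
\mathcal R=\mathbb Z[\mu^{\pm1},\omega_1^{\pm1},\omega_2^{\pm1}],
$$
where $\mu,\omega_1,\omega_2$ are indeterminates, and put $\omega_3=1$. In the *layered model*, transmitter $j$ holds $x_j[1],\dots,x_j[n]\in\mathcal R$, and $x_j[\ell]=0$ for all other $\ell$. Define
$$
A_j[\ell]=x_j[\ell]+\mu x_{j+1}[\ell]+\mu^2x_{j+2}[\ell].
$$
Receiver $j$ observes
$$
v_j[\ell]=A_{j+1}[\ell]-\omega_jA_j[\ell-1], \tag{7}
$$
which vanishes unless $1\le\ell\le n+1$. Note that
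$$
A_j[\ell]-\mu A_{j+1}[\ell]=(1-\mu^3)\,x_j[\ell]. \tag{8}
$$
Since $\mathcal R$ is an integral domain, it suffices for receiver $j$ to learn $A_j$ and $A_{j+1}$.

In a *layered protocol*, each message is a fixed $\mathcal R$-linear combination of what its sender has observed or previously received. At the end, each receiver must be able to determine its own $n$ symbols.

**Lemma 6.1.** For almost every $H$ the following holds. If an $r$-round layered protocol with $n$ layers sends $k^t_{ij}$ messages from $i$ to $j$ in round $t$, then each user achieves $\frac n{n+1}$ degrees of freedom with the schedule $\kappa^t_{ij}=\frac{k^t_{ij}}{n+1}$.

*Proof.* A change of variables puts the channel in the form (7). The receivers then detect integer combinations of monomials, as in [4], [10], [11]. See Appendix C. ∎

### B. Arbitrary Links: When Is Saturation Reached?

Let $\varphi_{ki}$ be (3) with $\kappa$ in place of $\mathsf C$.

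**Theorem 6.2.** For almost every $H$, an $r$-round schedule $(\kappa^t_{ij})$ supports one degree of freedom per user if and only if $\varphi_{ki}\ge1$ for all six ordered pairs $k\ne i$.

*Proof.* Necessity is (4). For sufficiency, we arrange the receivers' demands along paths, on which every cut in (3) becomes an interval. A random shift then rounds the schedule to a layered protocol. See Appendix D. ∎

The six flows are tested separately, and need not fit into the links together.

### C. Cyclically Symmetric Links

**Theorem 6.3.** Let each forward link have capacity $\kappa_+\log P$ and each backward link $\kappa_-\log P$. For almost every $H$ and every $r\ge1$, the number of degrees of freedom per user with $r$ rounds is
$$
d_r=\min\Big\{\frac{1+\kappa_++\kappa_-}{2},\ \ \frac{2+\kappa_++\kappa_--\frac1r\max(\kappa_+,\kappa_-)}{3},\ \ 1\Big\}.
$$

*Proof.* The converse is (5) and (6). Achievability uses two families of schemes.

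*Peeling from both ends.* Let $0\le a,b\le r$ and $n=a+b+1$. Receiver $j$ initially knows $A_{j+1}[1]=v_j[1]$. In round $t\le a$ it sends $A_{j+1}[t]$ forward and receives $A_j[t]$. It then obtains $A_{j+1}[t+1]$ from (7). After $a$ rounds it knows $A_j[\ell]$ for $\ell\le a$ and $A_{j+1}[\ell]$ for $\ell\le a+1$.

Receiver $j$ also initially knows $A_j[n]=-\omega_j^{-1}v_j[n+1]$. In round $t\le b$ it sends $A_j[n+1-t]$ backward and receives $A_{j+1}[n+1-t]$. It then obtains $A_j[n-t]$ from (7). After $b$ rounds it knows $A_j[\ell]$ for $\ell\ge a+1$ and $A_{j+1}[\ell]$ for $\ell\ge a+2$.

Together these give all of $A_j$ and $A_{j+1}$. By (8) and Lemma 6.1, we achieve
$$
(\kappa_+,\kappa_-,d)=\frac{(a,\ b,\ a+b+1)}{a+b+2}. \tag{9}
$$

*Full rate.* Divide each link equally among the $r$ rounds. Then
$$
\min\varphi_{ki}=\kappa_++\kappa_--\tfrac1r\max(\kappa_+,\kappa_-).
$$
By Theorem 6.2, $d=1$ is achievable whenever the second term of $d_r$ is at least 1.

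*Time-sharing.* Both families are symmetric in $\kappa_\pm$, so assume $\kappa_+\ge\kappa_-$. On this cone the first two terms of $d_r$ are affine. Consider the points
$$
O=(0,0),\quad U_1=\Big(\tfrac r{r+2},0\Big),\quad U_2=\Big(\tfrac r{2r+2},\tfrac r{2r+2}\Big),\quad V_1=\Big(\tfrac r{r-1},0\Big),\quad V_2=\Big(\tfrac r{2r-1},\tfrac r{2r-1}\Big).
$$
The choices $(a,b)=(0,0),(r,0),(r,r)$ in (9) attain the first term at $O,U_1,U_2$. The first two terms agree at $U_1$ and $U_2$. The second term equals 1 at $V_1$ and $V_2$, where it is attained at full rate.

Time-sharing therefore attains the first term on the triangle $OU_1U_2$, and the second on the quadrilateral $U_1U_2V_2V_1$. On the rest of the cone the second term is at least 1. For $r=1$, replace $V_1$ by the direction $(1,0)$, along which the second term is constant. ∎

At $\kappa_+=\kappa_-=\frac12$ the theorem gives $d_r=1-\frac1{6r}$. With these links, every additional round increases the degrees of freedom. Hence on almost every channel no fixed number of rounds achieves a constant gap.

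### D. Gain from a Limited Number of Rounds

**Corollary 6.4.** Suppose a total capacity $\beta\log P$ may be divided freely among the six links. For almost every $H$, the sum degrees of freedom with $r$ rounds are
$$
\min\Big\{\frac{3+\beta}2,\ \ 2+\frac{2r-1}{6r}\beta,\ \ 3\Big\}.
$$

*Proof.* For achievability, take $\kappa_\pm=\beta/6$ in Theorem 6.3. For the converse, apply (5) and (6), using $\max(\mathsf C_+,\mathsf C_-)\ge\frac12(\mathsf C_++\mathsf C_-)$. ∎

In the language of [1], the price of a data bit is two cooperation bits up to $\beta=\frac{3r}{r+1}$. It is then $\frac{6r}{2r-1}$ cooperation bits until saturation.

| Rounds | Price is 2 up to $\beta=$ | Price afterwards | Saturation at $\beta=$ |
|---|---|---|---|
| 1 | 3/2 | 6 | 6 |
| 2 | 2 | 4 | 4 |
| 3 | 9/4 | 18/5 | 18/5 |
| unlimited [4] | 3 | n/a | 3 |

At the first break point each user has $\frac{2r+1}{2r+2}$ degrees of freedom. This value also occurs in Wyner's network [6], and our peeling scheme resembles the subnets used there, with layers in place of cells. In that network it is a ceiling, however large the links are. Here it marks a change of price.

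### E. Comparison with Centralized Processing

With $K$ users and invertible $H$, centralized processing achieves full degrees of freedom in two rounds with $\beta=2(K-1)$ [4]. For even $K$ and generic $H$, more rounds do not reduce this load [5]. Lemma 5.1 shows that for odd $K$ any reduction needs at least three rounds.

**Corollary 6.5.** Let $K=2m+1\ge3$, and let $H$ be nondegenerate. One degree of freedom per user in $r$ rounds requires a total link capacity $\beta\log P$ with
$$
\beta\ge\frac{K(K-1)}{m+1-1/r}.
$$
For $r=2$ this equals $2(K-1)$, so centralized processing is optimal among two-round strategies.

*Proof.* Choose sets $V\subset U$ of sizes $m$ and $m+1$ uniformly at random. Take $S_s=U$ for $s<t$, $S_s=V$ for $s\ge t$, and $E=V^c$. The cut contains $m^2$ links in round $t$ and $m(m+1)$ links in every other round. Averaging Lemma 5.1 over $U,V$ and $t$, and letting $P\to\infty$, gives
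$$
K\le m+1+\frac{m\,(m+1-1/r)}{K(K-1)}\,\beta. \qquad∎
$$

## Appendix A: Proof of Theorem 4.1

*The lattice.* We use Rogers' greedy argument [12]. Put $\delta=\frac83\sqrt N$ and start from $\Lambda=\delta\mathbb Z^{2N}$. While some $u\in\frac13\Lambda$ is at distance at least $\delta$ from $\Lambda$, replace $\Lambda$ by $\Lambda\cup(\Lambda+u)\cup(\Lambda-u)$. This is a lattice with minimum distance at least $\delta$ and one third of the covolume. The process stops, because packing density cannot exceed 1.

At that point every element of $\frac13\Lambda$ is within $\delta$ of $\Lambda$. The covering radius $\rho$ therefore satisfies $\rho\le\rho/3+\delta$, so $\rho\le4\sqrt N$.

*Power.* Each representative has norm at most $4M\sqrt N$. The transmitted vector thus has norm at most
$$
\frac{4M\sqrt N\,G^n}{G-1}\le G^n\sqrt N\le\sqrt{NP}.
$$

*Decoding.* The noiseless output $v_j=\sum_\ell G^\ell v_j^{(\ell)}$ lies in $\Lambda$. With probability tending to one, the noise has norm below $\frac43\sqrt N=\delta/2$, and nearest-point decoding returns $v_j$. Moreover,
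$$
\|v_j^{(\ell)}\|\le20M\sqrt N<G\delta/2 .
$$
So $v_j^{(0)}$ is the unique shortest vector in $v_j+G\Lambda$. Subtracting it, dividing by $G$ and repeating gives all the layers. ∎

## Appendix B: Proof of Lemma 5.1

We omit the superscript $N$. Let $T$ be the collection of conference messages counted in the last sum of the lemma.

We claim that, for every $j\in S_t$, the pair $(y_{S_0},T)$ determines $y_j$ and everything that $j$ receives through round $t$. This is clear for $t=0$. For the induction step, consider a round-$t$ message to $j\in S_t\subseteq S_{t-1}$. If its sender lies outside $S_{t-1}$, it belongs to $T$. Otherwise the induction hypothesis supplies everything from which the sender computes it. This proves the claim, so $(y_{S_0},T)$ determines the decisions of the receivers in $S_r$.

Write $\mathcal A=S_r\cup E$, and let $W$ be the messages of the users outside $\mathcal A$. With $\mathsf H$ denoting entropy, the chain rule gives
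$$
N\sum_{\ell\in\mathcal A}R_\ell\le I(m_{\mathcal A};y_{S_0},T\mid W)+\mathsf H(m_{S_r}\mid y_{S_0},T)+\mathsf H(m_E\mid y_{S_0},m_{E^c}).
$$

The first term is at most $h(y_{S_0})-h(z_{S_0})+\mathsf H(T)$. Since the inputs are independent, the Gaussian entropy bound shows that this is at most $N$ times the first and last terms of the lemma.

The second term is $o(N)$, by the claim and Fano's inequality.

All decisions are functions of the complete set of channel outputs. By Fano's inequality, the third term is therefore at most
$$
o(N)+I(m_E;y_{S_0^c}\mid y_{S_0},m_{E^c})=o(N)+h(y_{S_0^c}\mid y_{S_0},m_{E^c})-h(z_{S_0^c}).
$$
By the definition of $B$, the vector $y_{S_0^c}-By_{S_0}$ equals $z_{S_0^c}-Bz_{S_0}$ plus a function of $m_{E^c}$. The last difference of entropies is thus at most $N\log\det(I+BB^*)$. Divide by $N$ and let $N\to\infty$. ∎

## Appendix C: Proof of Lemma 6.1

### A. Normal Form

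Let $H$ be nondegenerate, and choose $\mu\in\mathbb C$ with
$$
\mu^3=\prod_j\frac{h_{j,j+2}}{h_{j,j+1}} .
$$
Discard the null set on which $\mu^3=1$.

We can rescale rows and columns so that $h_{j,j+1}=1$ and $h_{j,j+2}=\mu$. Indeed, these conditions prescribe the three ratios of consecutive column factors, and by the choice of $\mu$ the prescribed ratios have product 1.

Let $\tau_j$ be the resulting diagonal entries. The numbers $\tau_j-\mu^2$ and $\mu\tau_j-1$ are $2\times2$ minors up to sign, so they are nonzero. Put
$$
\zeta_j=\frac{\tau_j-\mu^2}{\mu\tau_j-1},
$$
and multiply row $j$ by $1-\mu\zeta_j=\frac{\mu^3-1}{\mu\tau_j-1}\neq 0$. The noiseless output of receiver $j$ becomes
$$
A_{j+1}-\zeta_jA_j,\qquad\text{where } A_j=x_j+\mu x_{j+1}+\mu^2x_{j+2}. \tag{10}
$$
These rescalings change powers and noise variances only by constant factors.

Write $\theta=\zeta_3$ and $\omega_j=\zeta_j/\theta$. The original matrix is a polynomial function of $(\mu,\theta,\omega_1,\omega_2)$ and five free scaling factors. A polynomial map $\mathbb C^9\to\mathbb C^9$ takes null sets to null sets. It therefore suffices to treat almost every $(\mu,\theta,\omega_1,\omega_2)$.

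### B. Minimum Distance

We use Kleinbock's theorem [13, Thm. 1.1]. Let $f_1,\dots,f_m$ be holomorphic on a domain in $\mathbb C^d$, with $1,f_1,\dots,f_m$ linearly independent over $\mathbb R$. Then at almost every point, for every $\epsilon>0$, only finitely many $(p,q)\in\mathbb Z\times\mathbb Z^m$ satisfy
$$
\Big|p+\sum_i q_if_i\Big|\le\|q\|_\infty^{-(m-1)/2-\epsilon}.
$$

Apply this to all finite sets of monomials in $\mu,\theta,\omega_1,\omega_2$, and also discard the zeros of all nonzero integer polynomials. At almost every point we obtain the following. For any $J\ge3$ distinct monomials including 1, and any $\epsilon>0$, there is $c>0$ such that every nonzero integer combination with coefficients of size at most $Q$ has modulus at least
$$
c\,Q^{1-J/2-\epsilon}. \tag{11}
$$

### C. The Scheme

Fix $L$ and $\epsilon$. In each channel use, let every $x_j[\ell]$ be a polynomial in $\mu,\omega_1,\omega_2$, of degree less than $L$ in each variable, with coefficients in $\{0,\dots,Q-1\}$. Put
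$$
J=(n+1)(L+2)^3,\qquad\Gamma=Q^{J/2-1+2\epsilon}.
$$
Transmitter $j$ sends the numerical value of $\Gamma\sum_\ell\theta^{\ell-1}x_j[\ell]$. Its power is at most $c'Q^{J+4\epsilon}$, with $c'$ independent of $Q$. We may therefore take $\log Q=\frac{\log P}{J+4\epsilon}-O(1)$.

By (10), the noiseless output is $\Gamma\sum_{\ell=1}^{n+1}\theta^{\ell-1}v_j[\ell]$, with $v_j[\ell]$ as in (7). This is $\Gamma$ times an integer combination of $J$ monomials with coefficients of size at most $3Q$. By (11), distinct combinations are separated by a constant times $Q^\epsilon$. All receivers thus detect all their $v_j[\ell]$, except with a probability $p_e$ that vanishes as $P\to\infty$.

Run the layered protocol for all $N$ channel uses in parallel. In the absence of detection errors, each message is a fixed $\mathcal R$-linear combination of the transmitted symbols. It lies in a known set with at most $(L+c_0)^3$ monomials and coefficients of size at most $c_0Q$, where $c_0$ depends only on the protocol. It costs at most $(L+c_0)^3\log(2c_0Q+1)$ bits. A value outside this set is replaced by zero.

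With i.i.d. uniform symbols, each user sees a memoryless channel with $Q^{nL^3}$ inputs and symbol error probability at most $p_e$. By Fano's inequality, independent random outer codes simultaneously achieve the rate $(1-p_e)nL^3\log Q-1$.

After division by $\log P$, the rate and the cost of a message tend to
$$
\frac{nL^3}{J+4\epsilon}\qquad\text{and}\qquad\frac{(L+c_0)^3}{J+4\epsilon}.
$$
As $L\to\infty$, these tend to $\frac n{n+1}$ and $\frac1{n+1}$. Staying idle for a vanishing fraction of the time meets the schedule exactly. ∎

## Appendix D: Proof of Theorem 6.2

Assume that $\varphi_{ki}\ge1$ for all $k\ne i$.

### A. What Each Receiver Needs

Define $F_j[\ell]=v_{j-1}[\ell]+\omega_{j-1}v_{j+1}[\ell-1]$. Applying (7) three times gives
$$
A_j[\ell]-\omega_1\omega_2\omega_3A_j[\ell-3]=F_j[\ell]+\omega_{j-1}\omega_{j+1}v_j[\ell-2].
$$
If receiver $j$ knows $F_j[1],\dots,F_j[n]$, it can therefore compute $A_j$ recursively. It then obtains $A_{j+1}$ from (7) and $x_j$ from (8).

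Arrange these demands on three paths, indexed by $p\in\{0,1,2\}$. Each path has sites $\ell=0,\dots,n+1$, and site $\ell$ belongs to receiver $j(\ell)=\ell+p \bmod 3$. On a fixed path, write
$$
F_\ell=F_{j(\ell)}[\ell],\qquad w_\ell=v_{j(\ell)-1}[\ell],\qquad c_\ell=\omega_{j(\ell)-1}.
$$
Then
$$
F_\ell=w_\ell+c_\ell w_{\ell-1},
$$
and receiver $j(\ell)$ observes $w_{\ell+1}$ and $w_{\ell-2}$. We say that site $\ell$ is *served* if its receiver learns $F_\ell$. All sites $1\le\ell\le n$ must be served.

### B. Messages

A *forward message for site $\ell$* goes from $j(\ell-1)$ to $j(\ell)$. We define it so that it always reveals $w_\ell$ or $F_\ell$.

- If no forward message for site $\ell-1$ was sent in an earlier round, the message is $w_\ell$.
- Otherwise the sender knows $w_{\ell-1}$ or $F_{\ell-1}$. It sends, respectively, $F_\ell$ or
$$
w_\ell+c_\ell F_{\ell-1}=F_\ell+c_\ell c_{\ell-1}w_{\ell-2}.
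$$
Either one serves site $\ell$.

A *backward message for site $\ell$* goes from $j(\ell+1)$ to $j(\ell)$. It always reveals $w_{\ell-1}$ or $F_\ell$.

- If no backward message for site $\ell+1$ was sent in an earlier round, the message is $w_{\ell-1}$.
- Otherwise the sender knows $w_\ell$ or $F_{\ell+1}$. It sends, respectively, $F_\ell$ or
$$
c_\ell w_{\ell-1}+c_{\ell+1}^{-1}F_{\ell+1}=F_\ell+c_{\ell+1}^{-1}w_{\ell+1}.
$$
Either one serves site $\ell$.

Consequently, site $\ell$ is served in each of three cases:

1. It has both a forward and a backward message.
2. It has a forward message later than some forward message for site $\ell-1$.
3. It has a backward message later than some backward message for site $\ell+1$.

### C. Rounding the Schedule

We use systematic sampling to decide which messages are sent. Lay consecutive half-open segments on the real line, taking the sites in increasing order. For a site belonging to receiver $j$, lay $2r$ segments with lengths
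$$
\kappa^1_{j+1,j},\dots,\kappa^r_{j+1,j},\ \ \kappa^r_{j-1,j},\dots,\kappa^1_{j-1,j}.
$$
These stand for its backward messages in increasing order of rounds, followed by its forward messages in decreasing order.

Draw $\xi$ uniformly from $[0,1)$. Send a message exactly when its segment meets $\xi+\mathbb Z$. Each message is sent with probability at most the length of its segment.

Fix $1\le\ell\le n$ and a round $t$, and let $j=j(\ell)$. The following segments are contiguous:

- the forward segments of site $\ell-1$ for rounds before $t$;
- all backward segments of site $\ell$;
- the forward segments of site $\ell$ for rounds after $t$.

Their total length is
$$
\sum_{s<t}\kappa^s_{j+1,j-1}+\sum_s\kappa^s_{j+1,j}+\sum_{s>t}\kappa^s_{j-1,j}\ \ge\ \varphi_{j+1,j}\ \ge\ 1 .
$$
So at least one of these messages is sent, for every $\xi$.

Suppose site $\ell$ has no backward message. Taking $t=1$ shows that it has a forward message. Taking $t$ to be the round of its last forward message shows that site $\ell-1$ has an earlier one. Hence case 2 holds.

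Similarly, the following segments are contiguous:

- the backward segments of site $\ell$ for rounds after $t$;
- all forward segments of site $\ell$;
- the backward segments of site $\ell+1$ for rounds before $t$.

Their total length is at least $\varphi_{j-1,j}\ge1$. If site $\ell$ has no forward message, the same argument gives case 3. In all remaining situations case 1 holds. Thus every value of $\xi$, used on all three paths, yields a layered protocol.

Each receiver owns $n+2$ sites in total. The expected number of round-$t$ messages from $i$ to $j$ is therefore at most $(n+2)\kappa^t_{ij}$. Only finitely many protocols arise as $\xi$ varies, and we time-share among them according to their probabilities. By Lemma 6.1, each user achieves $\frac n{n+1}$ degrees of freedom with loads at most $\frac{n+2}{n+1}\kappa^t_{ij}$.

Staying idle for a fraction $\frac1{n+2}$ of the time meets the given schedule and leaves $\frac n{n+2}$ degrees of freedom per user. Let $n\to\infty$. ∎
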